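# Both Error Exponents in Cascaded Hypothesis Testing of Markov Sources under Expected Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing over a cascade of $K$ hops. Every receiving terminal is a decision center whose two error probabilities must decay exponentially, and every link has an expected rate budget under each hypothesis. The observations have finite alphabets and form a Markov chain along the cascade under both hypotheses. The two chains have full support and equal marginals, and they differ on the first hop.

For testing against independence, we give a single-letter characterization of all achievable rates and exponents, for every $K$. It holds more generally when each pair of neighbors is independent under at least one hypothesis. For stationary chains and positive rates, with no independence assumption, we determine the exponents per hop at the last terminal when first the blocklength and then $K$ tend to infinity. This tradeoff depends only on the centralized tradeoff and the two single-hop Stein exponents. In particular, such a cascade attains the centralized Chernoff exponent per hop at an expected rate strictly below the source entropy. In a binary example, expected rate constraints outperform maximum rate constraints for every $K\ge2$.

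**Index Terms.** Multi-hop, distributed hypothesis testing, error-exponent tradeoff, expected rate constraints, variable-length coding.

## I. Introduction

In a multi-hop sensor network, each terminal combines its measurements with a message from its predecessor, decides between two hypotheses, and sends a message onward. It can err by rejecting the null hypothesis (type-I error) or by accepting it (type-II error). For a centralized detector, the tradeoff between the exponents of these two errors is classical [1]. This paper asks for the same tradeoff in a rate-limited cascade.

Most exact results in distributed testing concern the *Stein exponent*, which is the type-II exponent under a fixed or vanishing type-I error. Under a *maximum* rate constraint, Ahlswede and Csiszár [2] found it for testing against independence over one hop. Han [3] gave a lower bound for general hypotheses, which Wu and Watanabe [4] recently proved tight for testing against dependence. For testing a Markov chain against independence, the single-hop Stein exponents add up along a cascade [5], [6].

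*Expected* rate constraints were introduced by Salehkalaibar and Wigger [7]. Hamad, Wigger and Sarkiss determined the resulting Stein exponents for two hops [8] and then for $K$ hops [9]. Their schemes save rate by giving up on events whose probabilities are set by the permitted type-I errors. The gain over maximum rate constraints therefore disappears when these errors vanish [9].

Less is known when both errors decay exponentially. Han and Kobayashi [10] and Weinberger and Kochman [11] derived single-letter inner bounds for one hop. We are not aware of a published exact tradeoff for a multi-hop network at positive rates.

We determine this tradeoff for the network of [8], [9], for full-support sources with equal marginals that differ on the first hop.

- Theorem 1 characterizes the rates and both exponents at all $K$ decision centers. Its converse requires each pair of neighbors to be independent under at least one hypothesis, as in testing against independence.
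- Theorem 2 drops that requirement for long stationary cascades at positive rates. It reduces the whole tradeoff per hop to two single-hop Stein exponents.

In the optimal scheme, a terminal compresses its observation only while everything seen so far is typical for one of the two hypotheses. After the first atypical hop, all terminals send their observations uncompressed. This costs no expected rate, and it gives centralized performance on the remaining hops.

Type-dependent rates are known to improve Slepian–Wolf exponents [12], [13]. Our single-hop quantizer is that of [3], [10], and we multiplex schemes as in [8]. The converse uses a sequential coupling in the style of Marton [14]. It perturbs each hop by a channel that depends causally on the code's posterior distributions. Suitable such channels reproduce the law of each terminal's data exactly, so the expected rate constraints remain valid after the change of measure.

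*Notation:* Logarithms are to base 2, and $\mathcal P(\mathcal Y)$ is the set of pmfs on $\mathcal Y$. For a pmf $p$ and channels $V,W$, the output pmf is $pV$ and the conditional divergence is $D(V\|W|p)$. We write $\langle p,f\rangle=\sum_y p(y)f(y)$, and $\mathrm{len}(\mathsf m)$ for the length of a bit-string. Distances between pmfs are in total variation. Types are as in [15].

## II. System Model

Terminal $k\in\{0,\dots,K\}$ observes a sequence $Y_k^n$ over a finite alphabet $\mathcal Y_k$. Under hypothesis $\mathcal H=h\in\{0,1\}$, the tuples $(Y_{0,t},\dots,Y_{K,t})$ are i.i.d. with pmf
$$\pi_0(y_0)\prod_{k=1}^K W_k^h(y_k|y_{k-1}).$$
We write $\mathbb P_h$ and $\mathbb E_h$ for probability and expectation under $\mathcal H=h$. Throughout, we assume:

- **(A1)** All entries of $\pi_0$ and of the channels $W_k^h$ are positive.
- **(A2)** Each $Y_k$ has the same pmf $\pi_k$ under both hypotheses.
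- **(A3)** $W_1^0\ne W_1^1$.

The following condition is imposed only where stated.

- **(I)** For each $k$, at least one of $W_k^0,W_k^1$ has all its rows equal to $\pi_k$.

Testing against independence is the case in which this channel is always $W_k^1$.

On hop $k$, terminal $k-1$ sends the bit-string $\mathsf M_k=\phi_k^{(n)}(\mathsf M_{k-1},Y_{k-1}^n)$, where $\mathsf M_0$ is empty. Terminal $k$ computes a guess $\hat{\mathcal H}_k$ from $(\mathsf M_k,Y_k^n)$. Its error probabilities are
$$\alpha_{k,n}=\mathbb P_0[\hat{\mathcal H}_k=1],\qquad \beta_{k,n}=\mathbb P_1[\hat{\mathcal H}_k=0].$$

**Definition 1.** Exponents $(E_k,\theta_k)_{k=1}^K$ in $[0,\infty)$ are *achievable* at rates $R_k^h\in[0,\infty]$ if some sequence of encoding and decision functions satisfies, for all $k$ and $h$,
$$\varlimsup_{n\to\infty}\frac{\mathbb E_h[\mathrm{len}(\mathsf M_k)]}{n}\le R_k^h,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\alpha_{k,n}}\ge E_k,\qquad
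\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_{k,n}}\ge\theta_k .$$

Taking $R_k^1=R_k^0$ imposes one budget under both hypotheses. Taking $R_k^1=\infty$ imposes it under the null hypothesis only.

**Definition 2.** The cascade is *stationary* if $\pi_k=\pi$, $W_k^h=W^h$ and $R_k^h=R^h$ for all $k$. A pair $(E,\theta)$ is then *achievable per hop* if the last terminal of the $K$-hop cascade can achieve the exponents $(KE-o(K),K\theta-o(K))$ as $K\to\infty$.

## III. Main Results

### A. The exponents region for $K$ hops

For $p\in\mathcal P(\mathcal Y_{k-1})$ and $q\in\mathcal P(\mathcal Y_k)$, let
$$\delta_k^h(p,q)=\min_{V:\,pV=q}D(V\|W_k^h|p).$$
This is the least divergence from $p\times W_k^h$ of a coupling of $p$ and $q$. It is bounded by (A1) and strictly convex in $q$. It is also continuous, since a coupling can be adapted to nearby marginals by moving a small amount of mass. If all rows of $W_k^h$ equal $\pi_k$, then $\delta_k^h(p,q)=D(q\|\pi_k)$.

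For $s\in[0,1]$ and $0\le j\le k$, let
$$F_{j,k}^s(y_j)=-\log\sum_{y_{j+1},\dots,y_k}\ \prod_{i=j+1}^k W_i^0(y_i|y_{i-1})^{1-s}\,W_i^1(y_i|y_{i-1})^s ,$$
with $F_{k,k}^s=0$. For $j\ge1$, define the continuous function
$$\psi_{j,k}^s(p)=\min_q\big\{(1-s)\delta_j^0(p,q)+s\,\delta_j^1(p,q)+\langle q,F_{j,k}^s\rangle\big\}.\tag{1}$$

Let $U$ be a finite auxiliary random variable, jointly distributed with $Y_{j-1}\sim\pi_{j-1}$. Denote its random posterior by $p_U=P_{Y_{j-1}|U}(\cdot|U)$, and set
$$a_j(U)=\mathbb E\,\delta_j^1(p_U,p_UW_j^0),\qquad
b_j(U)=\mathbb E\,\delta_j^0(p_U,p_UW_j^1),\qquad
\Psi_{j,k}^s(U)=\mathbb E\,\psi_{j,k}^s(p_U).$$
Here $a_j(U)$ is Han's exponent [3] for hop $j$, and $b_j(U)$ is the same exponent with the hypotheses exchanged. For testing against independence, $a_j(U)=I(U;Y_j)$.

A *design* consists of two auxiliaries $U_k^0,U_k^1$ for each hop $k$, with $U_1^0=U_1^1$. It *supports* $(E_k,\theta_k)_{k=1}^K$ if, for all $1\le j\le k\le K$, each of the following holds for some $s\in[0,1]$:
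$$(1-s)E_k+s\theta_k\le-\log\big\langle\pi_0,2^{-F_{0,k}^s}\big\rangle,\tag{2a}$$
$$(1-s)E_k+s\theta_k\le s\sum_{i<j}a_i(U_i^0)+\Psi_{j,k}^s(U_j^0),\tag{2b}$$
$$(1-s)E_k+s\theta_k\le(1-s)\sum_{i<j}b_i(U_i^1)+\Psi_{j,k}^s(U_j^1).\tag{2c}$$
The value of $s$ may depend on $j$, on $k$ and on the inequality.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The exponents $(E_k,\theta_k)_{k=1}^K$ are achievable if there are designs $(U_{k,\ell}^h)$, $\ell=1,\dots,L$, that all support them, and a pmf $(\sigma_\ell)$, such that*
$$R_k^h\ge\sum_{\ell=1}^L\sigma_\ell\,I(U_{k,\ell}^h;Y_{k-1})\qquad\text{for all }k,h.\tag{3}$$

*(b) Under (I), this condition is also necessary. One can take $L\le2K+1$ and auxiliaries with at most $|\mathcal Y_{k-1}|+K+2$ values on hop $k$.*

*Proof:* See Section IV for part (a) and Section V for part (b). ∎

Inequality (2a) is the centralized bound. Inequality (2b) describes data that are typical for $\mathcal H=0$ before hop $j$ and deviate at hop $j$. The earlier hops contribute Stein exponents, hop $j$ contributes a rate-limited tradeoff, and the later hops contribute the centralized term $F_{j,k}^s$. Inequality (2c) does the same for $\mathcal H=1$.

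### B. Long cascades

In a stationary cascade, let $2^{-C_s}$ be the largest eigenvalue of the matrix with entries $W^0(y'|y)^{1-s}W^1(y'|y)^s$. By the Perron–Frobenius theorem and (A1),
$$F_{j,k}^s(y)=(k-j)C_s+O(1),\quad\text{uniformly in }s,y,j,k.\tag{4}$$
The function $C_s$ is concave and analytic, with $C_0=C_1=0$. Its slopes at $0$ and $1$ are $D_0$ and $-D_1$, where $D_h=D(W^h\|W^{1-h}|\pi)>0$. It therefore has a unique maximizer $s^*\in(0,1)$. The maximum $C=C_{s^*}$ is the centralized Chernoff exponent per hop.

Let $a^*(R)$ be the optimal Stein exponent of one hop under maximum rate $R>0$ and vanishing type-I error. Let $b^*(R)$ be the same quantity with the hypotheses exchanged.

**Theorem 2.** *Consider a stationary cascade satisfying (A1)–(A3), with $0<R^0,R^1<\infty$. A pair $E,\theta>0$ is achievable per hop if and only if, for some $s,s'\in[0,1]$,*
$$(1-s)E+s\theta\le\min\{C_s,\ s\,a^*(R^0)\},\tag{5a}$$
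$$(1-s')E+s'\theta\le\min\{C_{s'},\ (1-s')\,b^*(R^1)\}.\tag{5b}$$

*Proof:* See Section VI. ∎

Under (I), $a^*(R)$ and $b^*(R)$ are the maxima of $a_1(U)$ and $b_1(U)$ subject to $I(U;Y_0)\le R$ [2], [4], so (5) is single-letter. For general hypotheses we have only their multi-letter expressions. Even then, the Chernoff exponent is explicit above a rate threshold.

**Corollary 1.** *In the setting of Theorem 2, the centralized point $E=\theta=C$ is achievable per hop if and only if*
$$a^*(R^0)\ge C/s^*\quad\text{and}\quad b^*(R^1)\ge C/(1-s^*).$$
*This holds whenever $R^0,R^1\ge\rho H(\pi)$, where*
$$\rho=\max\Big\{\frac{C}{s^*D_0},\ \frac{C}{(1-s^*)D_1}\Big\}<1 .$$

*Proof:* For $E=\theta=C$, (5) forces $s=s'=s^*$, which gives the first claim. An auxiliary that reveals $Y_0$ with probability $\rho$ and otherwise erases it has rate $\rho H(\pi)$, with $a_1=\rho D_0$ and $b_1=\rho D_1$. This gives the second claim.

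Concavity gives $C\le s^*D_0$. Equality would make $C_s$ linear with positive slope on $[0,s^*]$, although its derivative vanishes at $s^*$. The same argument gives $C<(1-s^*)D_1$, so $\rho<1$. ∎

**Example 1.** Let the $Y_k$ be uniform bits. Under $\mathcal H=0$ neighbors differ with probability $0.1$, and under $\mathcal H=1$ they are independent. Let every rate be $1/2$ under both hypotheses. Here $C\approx0.1621$, $s^*\approx0.5416$ and $F_{j,k}^{s^*}=(k-j)C$.

Obtain every auxiliary from $Y_{k-1}$ through a binary symmetric channel with crossover probability $h_b^{-1}(1/2)\approx0.110$, where $h_b$ is the binary entropy. Then
$$a_k\approx0.3027>\frac{C}{s^*}\approx0.2994,\qquad b_k\approx0.506>\frac{C}{1-s^*}\approx0.354,\qquad \Psi_{k,k}^{s^*}\approx0.1015 .$$
Theorem 1 with $s=s^*$ shows that all terminals simultaneously achieve
$$E_k=\theta_k=0.162\,(k-1)+0.101 .$$
The loss against the centralized exponent $kC$ is thus bounded, up to rounding, by a constant independent of $k$.

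Now impose a maximum rate of $1/2$. Suppose that $E_k>k\,D(\mathrm{Ber}(0.242)\|\mathrm{Ber}(0.1))\approx0.1208k$. By a change of measure, the type-I error then also vanishes when the crossover probability is $0.242$. The maximum rate constraint still holds for that source. The multi-hop Stein converse [9] (or (11) below) and Mrs. Gerber's lemma [16] give
$$\theta_k\le k\big(1-h_b(0.242*h_b^{-1}(1/2))\big)\approx0.1202k,$$
where $*$ is binary convolution. Hence $\min\{E_k,\theta_k\}\le0.121k$. This is below the expected-rate value for every $k\ge2$, and the gap grows linearly in $k$.

## IV. General Achievability Scheme

We first treat a single design that supports the exponents. Fix $\kappa>0$. Modify $U_1=U_1^0=U_1^1$ so that, with a small probability independent of $Y_0$, it equals a flagged copy of $Y_0$. All terms in (2) and (3) that involve $U_1$ are expectations of bounded functions of its posterior. For a small enough probability, the modified design therefore supports $(E_k-\kappa,\theta_k-\kappa)_k$, and its first rate grows by at most $\kappa$. Discard auxiliary symbols of probability zero.

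Let $N_k^g$ be the joint pmf of $(U_k^g,Y_k)$ when $Y_k$ is drawn from $Y_{k-1}$ through $W_k^g$. By (A3) and the modification, $N_1^0\neq N_1^1$. Fix $\gamma>0$ smaller than half their distance.

*Codebooks.* For each $k$, $g$ and type $\nu$ on $\mathcal Y_{k-1}$, fix a joint type $J$ that has marginal $\nu$ and is within $O(1/n)$ of $\nu\times P_{U_k^g|Y_{k-1}}$. By type covering [15], there are $2^{nI_J(U;Y_{k-1})+O(\log n)}$ codewords such that every sequence of type $\nu$ has joint type exactly $J$ with one of them. On hop 1, use the same codebooks for both values of $g$.

*Tracks.* Terminal $0$ computes the type $T_0$ of $y_0^n$. Terminal $k\ge1$ receives a sequence $u_k^n$ and computes the joint type $T_k$ of $(u_k^n,y_k^n)$.

Terminal $0$ is on both tracks, $0$ and $1$, if $T_0$ is within $\gamma$ of $\pi_0$. Terminal $k\ge1$ is *on track $g$* if terminal $k-1$ is on track $g$ and $T_k$ is within $\gamma$ of $N_k^g$. It can be on at most one track. A terminal on neither track is *off track*.

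*Encoding.* The message $\mathsf M_k$ begins with the header $(T_0,\dots,T_{k-1})$, which takes $O(\log n)$ bits. The rest of the message is as follows.

- If terminal $k-1$ is on track $g$, it sends the index of a codeword $u_k^n$ that covers $y_{k-1}^n$ in the codebook for $g$.
- If it is off track, it sends $u_k^n=y_{k-1}^n$.

The header determines the codebook in use. It also determines the joint type $J_i$ of $(u_i^n,y_{i-1}^n)$ for every $i\le k$.

*Decisions.* Terminal $k$ computes
$$\hat e_k^h=D(T_0\|\pi_0)+\sum_{i=1}^k\sum_uJ_i(u)\,\delta_i^h\big(J_i(\cdot|u),T_i(\cdot|u)\big).\tag{6}$$
It declares $\hat{\mathcal H}_k=1$ exactly when $\hat e_k^0\ge E_k-2\kappa$.

Appendix A shows that, for small $\gamma$, this scheme has exponents at least $(E_k-2\kappa,\theta_k-2\kappa)$. Its expected rates under $\mathcal H=h$ are at most $I(U_k^h;Y_{k-1})+o(1)$.

*Rate-sharing.* With several designs, terminal $0$ uses its first $\lceil\sqrt n\rceil$ samples to generate an index $\ell$ whose pmf tends to $(\sigma_\ell)$. The index is forwarded in all headers, and design $\ell$ is run on the remaining samples. Letting $\kappa\downarrow0$ slowly with $n$ proves Theorem 1(a).

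## V. Converse Proof to Theorem 1

Assume (I), and fix a sequence of codes that achieves the given rates and exponents. Let $X_k=(\mathsf M_k,Y_k^n)$ be the data of terminal $k$. For an auxiliary law $\tilde{\mathbb P}$, define
$$\Lambda_k^h=\frac1n\log\frac{\tilde{\mathbb P}(X_k)}{\mathbb P_h(X_k)} .$$
Write $A_n\lesssim B_n$ if $\tilde{\mathbb P}[A_n>B_n+\gamma]\to0$ for every $\gamma>0$.

We have $\tilde{\mathbb P}[\hat{\mathcal H}_k=1,\ \Lambda_k^0\le E_k-\gamma]\le2^{n(E_k-\gamma)}\alpha_{k,n}\to0$, and likewise for the other error. Hence every sequence of auxiliary laws satisfies
$$0\lesssim\max\{\Lambda_k^0-E_k,\ \Lambda_k^1-\theta_k\}.\tag{7}$$

### A. Changing the measure on one hop

For $g\in\{0,1\}$, define the posteriors
$$P_{i,t}^g=\mathbb P_g\big[Y_{i-1,t}=\cdot\ \big|\ \mathsf M_i,Y_{i-1}^{t-1}\big],\qquad t=1,\dots,n .$$
Let $\mu_i^g$ be their empirical distribution. It is a probability measure on $\mathcal P(\mathcal Y_{i-1})$ and a function of $X_{i-1}$.

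By (I), we can fix $h(i)\in\{0,1\}$ such that all rows of $W_i^{1-h(i)}$ equal $\pi_i$. Given a map $q:\mathcal P(\mathcal Y_{i-1})\to\mathcal P(\mathcal Y_i)$, let $V_p$ be a channel that attains $\delta_i^{h(i)}(p,q(p))$.

A *causal step* with parameters $(g,q)$ generates $X_i$ from $X_{i-1}$ as follows. The message $\mathsf M_i$ is produced by the code. The symbols $Y_{i,t}$ are then drawn independently from $V_p(\cdot|Y_{i-1,t})$ with $p=P_{i,t}^g$.

**Lemma 1.** *Suppose that $X_{i-1}$ has the same law under $\tilde{\mathbb P}$ as under $\mathbb P_g$, and that $X_i$ is generated by a causal step $(g,q)$. Then:*

1. *$\int p\,d\mu_i^g\to\pi_{i-1}$ in probability, and $\int D(p\|\pi_{i-1})\,d\mu_i^g\lesssim\mathrm{len}(\mathsf M_i)/n$.*
2. *The distance between the type of $Y_i^n$ and $\int q(p)\,d\mu_i^g$ tends to zero in probability.*
3. *For both $h=0$ and $h=1$, $\ \Lambda_i^h\lesssim\Lambda_{i-1}^h+\int\delta_i^h(p,q(p))\,d\mu_i^g$.*
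4. *If $q(p)=pW_i^g$, then $X_i$ has exactly the same law as under $\mathbb P_g$.*

*Suppose instead that $X_{i-1}$ has any law and that $Y_i^n$ is drawn from $Y_{i-1}^n$ through a memoryless channel $Q_i$. If $\hat\nu$ is the type of $Y_{i-1}^n$, then*
$$\Lambda_i^h\lesssim\Lambda_{i-1}^h+D(Q_i\|W_i^h|\hat\nu),\tag{8}$$
*and the distance between the type of $Y_i^n$ and $\hat\nu Q_i$ tends to zero in probability.*

*Proof:* See Appendix B. ∎

### B. Trajectories

Let $\mu=(\mu_i^g)_{i,g}$ be any family of probability measures on the simplices $\mathcal P(\mathcal Y_{i-1})$. For $1\le j\le k$, a *trajectory of class $(g,j,k)$* consists of a continuous map $q:\mathcal P(\mathcal Y_{j-1})\to\mathcal P(\mathcal Y_j)$ and channels $Q_{j+1},\dots,Q_k$. Put $\nu_j=\int q\,d\mu_j^g$ and $\nu_i=\nu_{i-1}Q_i$. The two costs of the trajectory are
$$e^h(\mu)=\sum_{i<j}\int\delta_i^h(p,pW_i^g)\,d\mu_i^g+\int\delta_j^h(p,q(p))\,d\mu_j^g+\sum_{i=j+1}^kD(Q_i\|W_i^h|\nu_{i-1}).$$

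A *central trajectory* ending at $k$ consists of a pmf $\nu_0$ and channels $Q_1,\dots,Q_k$. Its costs are
$$e^h=D(\nu_0\|\pi_0)+\sum_{i=1}^kD(Q_i\|W_i^h|\nu_{i-1}).$$

**Lemma 2.** *Suppose that, for every $k$, every trajectory ending at $k$ satisfies*
$$\max\{e^0(\mu)-E_k,\ e^1(\mu)-\theta_k\}\ge0 .\tag{9}$$
*Then each inequality in (2) holds for some $s$, with $\mu_i^g$ in place of the law of the posterior of $U_i^g$.*

*Proof:* See Appendix C. ∎

### C. Proof of the converse

Draw $Y_0^n$ i.i.d. from $\pi_0$. From this common start, generate two conditionally independent sequences $X_1,\dots,X_K$, one for each $g$. Sequence $g$ uses the causal step with $q(p)=pW_i^g$ at every hop $i$.

By Lemma 1(4) and induction, each $X_i$ in sequence $g$ has its $\mathbb P_g$-law. The joint law of the sequence may differ from that under $\mathbb P_g$, but the rate constraints involve only these marginals.

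Evaluate $\mu_i^g$ on sequence $g$, and call the resulting random family $\mu^{(n)}$. By construction $\mu_1^0=\mu_1^1$. Since $D(p\|\pi_{i-1})$ is bounded, Lemma 1(1) gives
$$\varlimsup_{n\to\infty}\ \mathbb E\int D(p\|\pi_{i-1})\,d\mu_i^g\le R_i^g.\tag{10}$$

Fix a trajectory of class $(g,j,k)$. Let $\tilde{\mathbb P}$ follow sequence $g$ up to terminal $j-1$, apply the causal step $(g,q)$ at hop $j$, and then apply the memoryless channels $Q_i$. We have $\Lambda_0^h=0$, so Lemma 1 gives $\Lambda_k^h\lesssim e^h(\mu^{(n)})$ for both $h$. By (7),
$$0\lesssim\max\{e^0(\mu^{(n)})-E_k,\ e^1(\mu^{(n)})-\theta_k\}.$$
These costs depend only on $X_0,\dots,X_{j-1}$. The statement therefore also holds under the law of $\mu^{(n)}$ constructed above, which does not depend on the trajectory.

For a central trajectory, draw $Y_0^n$ i.i.d. from $\nu_0$ and apply the channels $Q_i$. Then $\Lambda_0^h\to D(\nu_0\|\pi_0)$ in probability, and (7) and (8) give (9) directly.

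The families $\mu^{(n)}$ take values in a compact metrizable space under the weak topology. Along a subsequence they converge in distribution to a random family $\mu$. All the functionals above are bounded and continuous. Hence $\mu$ satisfies the rate bound in (10), and almost surely:

- $\mu_1^0=\mu_1^1$, and $\int p\,d\mu_i^g=\pi_{i-1}$ for all $i,g$;
- (9) holds for every trajectory in a fixed countable set that is dense in the uniform topology.

Costs are continuous in the trajectory, so almost surely (9) holds for all trajectories. By Lemma 2, almost every realization of $\mu$ satisfies (2).

Fix such a realization and one valid $s$ for each inequality. By the support lemma [15], we can replace $\mu_j^g$ by a measure with at most $|\mathcal Y_{j-1}|+K+2$ atoms while preserving:

- its mean, which takes $|\mathcal Y_{j-1}|-1$ constraints;
- the integral of $D(p\|\pi_{j-1})$ and the integrals defining $a_j$ and $b_j$;
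- the at most $K$ integrals of $\psi_{j,k}^s$, $k\ge j$, at the chosen values of $s$.

For $j=1$, (2b) and (2c) coincide, so one replacement serves both values of $g$.

A finitely supported measure with mean $\pi_{j-1}$ is the posterior law of an auxiliary $U$, and it integrates $D(p\|\pi_{j-1})$ to $I(U;Y_{j-1})$. Thus the random vector
$$\Big(\int D(p\|\pi_{i-1})\,d\mu_i^g\Big)_{i,g}\in\mathbb R^{2K}$$
is almost surely the rate vector of a supporting design with the stated alphabet sizes. Its expectation lies in the convex hull of such rate vectors, and by (10) it is dominated by $(R_i^g)$. Carathéodory's theorem gives (3) with $L\le2K+1$. ∎

## VI. Proof of Theorem 2

For an auxiliary $U$ on $Y_0^m$, write $a^{(m)}(U)$ for $a_1(U)$ computed on the $m$-letter source. We use two known results.

- Han [3]: $a^{(m)}(U)\le m\,a^*(R)$ whenever $I(U;Y_0^m)\le mR$.
- Ahlswede and Csiszár [2]: $a^*$ is concave, hence continuous for $R>0$. It is the limit of $1/m$ times the largest divergence between the two laws of $(f(Y_0^m),Y_1^m)$, over maps $f$ with at most $2^{mR}$ values.

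By data processing, that divergence is at most $a^{(m)}(f(Y_0^m))$. Han's bound is therefore tight as $m\to\infty$. The same statements hold for $b^*$.

*Achievability.* Fix $\gamma>0$. For large $m$, choose auxiliaries $U^0,U^1$ on the $m$-letter source with rates at most $mR^0,mR^1$ and
$$a^{(m)}(U^0)\ge m(a^*(R^0)-\gamma),\qquad b^{(m)}(U^1)\ge m(b^*(R^1)-\gamma).$$
Use them on hops $2,\dots,K$, and use a constant auxiliary on hop 1. By (4), for $k=K$ and every $j$, the right sides of (2a) and (2b) are at least
$$mK\big(\min\{C_s,s\,a^*(R^0)\}-\gamma\big)-O(1).$$
The analogous bound holds for (2c). Apply Theorem 1(a) to the $m$-letter source, with zero exponents at the terminals $k<K$. If (5) holds, then $(K(E-2\gamma),K(\theta-2\gamma))$ is achievable for all large $K$.

*Converse.* Fix $K$ and a code sequence achieving $(E_K,\theta_K)$. Let $\Delta_i$ be the divergence of the law of $X_i$ under $\mathbb P_0$ from its law under $\mathbb P_1$. Then $\Delta_0=0$.

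Regard $\mathsf M_i$, under $\mathbb P_0$, as an auxiliary on $Y_{i-1}^n$. For each message value, take the block channel that attains the minimum defining $a^{(n)}(\mathsf M_i)$. Applied to the $\mathbb P_0$-law of $(\mathsf M_i,Y_{i-1}^n)$, these channels produce the $\mathbb P_0$-law of $X_i$. The chain rule and data processing give
$$\Delta_i\le\Delta_{i-1}+a^{(n)}(\mathsf M_i).$$
Under $\mathbb P_0$ we have $H(\mathsf M_i)\le\mathbb E_0[\mathrm{len}(\mathsf M_i)]+H(\mathrm{len}(\mathsf M_i))\le nR^0+o(n)$. Han's bound then gives
$$\Delta_j\le nj\,a^*(R^0)+o(n).\tag{11}$$

Let $\tilde{\mathbb P}$ agree with $\mathbb P_0$ up to terminal $j$ and then use memoryless channels $Q_{j+1},\dots,Q_K$. Then $\Lambda_j^0=0$. The variable $n\Lambda_j^1$ has mean $\Delta_j$, and its negative part has mean at most $1$. By Markov's inequality, for each $\gamma>0$ the event $\Lambda_j^1\le ja^*(R^0)+\gamma$ has probability bounded away from zero.

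Together with (7) and (8), and with $\nu_j=\pi$, this shows that
$$\sum_{i>j}D(Q_i\|W^0|\nu_{i-1})\ge E_K\qquad\text{or}\qquad ja^*(R^0)+\sum_{i>j}D(Q_i\|W^1|\nu_{i-1})\ge\theta_K .$$
This holds for all choices of the $Q_i$. The separation argument of Appendix C and (4) yield an $s$ with
$$(1-s)E_K+s\theta_K\le s\,j\,a^*(R^0)+(K-j)C_s+O(1).$$

Take $j=\lfloor\lambda K\rfloor$, divide by $K$ and let $K\to\infty$. For every $\lambda\in[0,1]$,
$$\max_{s\in[0,1]}\big\{\lambda s\,a^*(R^0)+(1-\lambda)C_s-(1-s)E-s\theta\big\}\ge0 .$$
The expression is continuous, concave in $s$ and affine in $\lambda$. By the minimax theorem, a single $s$ works for all $\lambda$, which is (5a). Exchanging the hypotheses gives (5b). ∎

## Appendix A: Analysis of the Scheme in Section IV

We first record an identity. Define the channels
$$Q_i^*(y'|y)=W_i^0(y'|y)^{1-s}\,W_i^1(y'|y)^s\,2^{F_{i-1,k}^s(y)-F_{i,k}^s(y')} .$$
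For any pmf $\nu_j$ and channels $Q_i$, with $\nu_i=\nu_{i-1}Q_i$, telescoping gives
$$\sum_{i=j+1}^k\big[(1-s)D(Q_i\|W_i^0|\nu_{i-1})+sD(Q_i\|W_i^1|\nu_{i-1})\big]=\langle\nu_j,F_{j,k}^s\rangle+\sum_{i=j+1}^kD(Q_i\|Q_i^*|\nu_{i-1}).\tag{12}$$
We also use the Gibbs formula
$$\min_\nu\big\{D(\nu\|\pi_0)+\langle\nu,F_{0,k}^s\rangle\big\}=-\log\big\langle\pi_0,2^{-F_{0,k}^s}\big\rangle.\tag{13}$$

*Rates.* Under $\mathbb P_h$, the law of large numbers and induction give $T_0\to\pi_0$ and $T_k\to N_k^h$ in probability. All terminals are thus on track $h$ with probability tending to one. Message lengths are always $O(n)$, so the expected rate on hop $k$ is at most $I(U_k^h;Y_{k-1})+o(1)$.

*Probability of a header.* Condition on the observations of terminals $0,\dots,i-1$. Under $\mathbb P_h$, the sequence $Y_i^n$ has conditional type $V$ given $(u_i^n,y_{i-1}^n)$ with probability at most $2^{-nD(V\|W_i^h|J_i)}$. If $V$ produces $T_i$, this divergence is at least the $i$-th summand in (6). Therefore
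$$\mathbb P_h[T_0,\dots,T_k]\le n^{O(1)}\,2^{-n\hat e_k^h}.\tag{14}$$
There are polynomially many headers, so the type-I exponent is at least $E_k-2\kappa$.

*Type-II error.* Let $j$ be the first off-track terminal among $0,\dots,k-1$, and let $j=k$ if there is none. All hops $i>j$ are uncompressed. Their summands in (6) are conditional divergences of the kind in (12), with $\nu_j$ equal to the type of $y_j^n$.

If $j=0$, then (12) and (13) show that $(1-s)\hat e_k^0+s\hat e_k^1$ is at least the right side of (2a).

If $j\ge1$, terminals $0,\dots,j-1$ are on a common track $g$. By (12) and (1), hops $j,\dots,k$ contribute at least
$$\sum_uJ_j(u)\,\psi_{j,k}^s\big(J_j(\cdot|u)\big)$$
to $(1-s)\hat e_k^0+s\hat e_k^1$. The types $J_i$ for $i\le j$, and $T_i$ for $i<j$, are within $\gamma+O(1/n)$ of their nominal pmfs. By continuity, for small $\gamma$ and large $n$, the weighted sum is at least the right side of (2b) (if $g=0$) or (2c) (if $g=1$), minus $\kappa$.

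In each case, take the $s$ for which the modified design satisfies the relevant inequality. Then
$$(1-s)(\hat e_k^0-E_k+2\kappa)+s(\hat e_k^1-\theta_k+2\kappa)\ge0 .$$
The two brackets cannot both be negative. Thus $\hat{\mathcal H}_k=0$ implies $\hat e_k^1\ge\theta_k-2\kappa$, and (14) gives the type-II exponent. ∎

## Appendix B: Proof of Lemma 1

We use two elementary facts. First, if $Z'$ is a function of $Z$, then
$$\frac1n\log\frac{\tilde{\mathbb P}(Z')}{\mathbb P_h(Z')}\lesssim\frac1n\log\frac{\tilde{\mathbb P}(Z)}{\mathbb P_h(Z)} .\tag{15}$$
Indeed, the first likelihood ratio divided by the second has $\tilde{\mathbb P}$-mean at most one, so Markov's inequality applies.

Second, the average of $n$ martingale differences with bounded variances tends to zero in probability. This applies to every log-ratio below, because $\sum_yv(y)\log^2(v(y)/w(y))$ is bounded uniformly in $v$ when $w$ is bounded away from zero.

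Abbreviate $P_t=P_{i,t}^g$, and let $\mathcal G_t$ be the $\sigma$-field generated by $(\mathsf M_i,Y_{i-1}^t,Y_i^t)$. In a causal step, the law of $Y_i^{t-1}$ given $X_{i-1}$ depends only on $(\mathsf M_i,Y_{i-1}^{t-1})$. Moreover, $X_{i-1}$ has its $\mathbb P_g$-law. Hence, given $\mathcal G_{t-1}$,
$$(Y_{i-1,t},Y_{i,t})\sim P_t\times V_{P_t},\qquad\text{and so}\qquad Y_{i,t}\sim q(P_t).\tag{16}$$

*Parts 1 and 2.* By (16), the types of $Y_{i-1}^n$ and $Y_i^n$ approach $\int p\,d\mu_i^g$ and $\int q(p)\,d\mu_i^g$ in probability. The first type also tends to $\pi_{i-1}$. Further,
$$\int D(p\|\pi_{i-1})\,d\mu_i^g\lesssim\frac1n\sum_t\log\frac{P_t(Y_{i-1,t})}{\pi_{i-1}(Y_{i-1,t})}=\frac1n\log\frac{\mathbb P_g(Y_{i-1}^n|\mathsf M_i)}{\mathbb P_g(Y_{i-1}^n)}\le\frac1n\log\frac1{\mathbb P_g(\mathsf M_i)} .$$
The messages $\mathsf m$ of length at most $n^2$ with $\mathbb P_g(\mathsf m)<2^{-\mathrm{len}(\mathsf m)-\sqrt n}$ have total probability at most $(n^2+1)2^{-\sqrt n}$. For longer messages the claim is trivial, because its left side is bounded. This proves both parts.

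*Part 3, case $h=h(i)$.* Apply (15) with $Z=(X_{i-1},Y_i^n)$ and $Z'=X_i$:
$$\Lambda_i^h\lesssim\Lambda_{i-1}^h+\frac1n\sum_t\log\frac{V_{P_t}(Y_{i,t}|Y_{i-1,t})}{W_i^h(Y_{i,t}|Y_{i-1,t})} .\tag{17}$$
By (16) and the choice of $V_p$, the $t$-th summand has conditional mean $\delta_i^h(P_t,q(P_t))$ given $\mathcal G_{t-1}$. The claim follows.

*Part 3, case $h\ne h(i)$.* Under $\mathbb P_h$, the sequence $Y_i^n$ is i.i.d. $\pi_i$ and independent of $\mathsf M_i$. Thus
$$\Lambda_i^h=\frac1n\log\frac{\tilde{\mathbb P}(\mathsf M_i)}{\mathbb P_h(\mathsf M_i)}+\frac1n\log\prod_t\frac{\tilde{\mathbb P}(Y_{i,t}|\mathsf M_i,Y_i^{t-1})}{q(P_t)(Y_{i,t})}+\frac1n\sum_t\log\frac{q(P_t)(Y_{i,t})}{\pi_i(Y_{i,t})} .$$
The first term is $\lesssim\Lambda_{i-1}^h$ by (15). By (16), the partial products in the second term form a nonnegative supermartingale starting at one, so that term is $\lesssim0$. The summands of the third term have conditional means $D(q(P_t)\|\pi_i)=\delta_i^h(P_t,q(P_t))$. The claim follows.

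*Part 4.* If $g=h(i)$, then $\delta_i^g(p,pW_i^g)=0$, so $V_p=W_i^g$ on the support of $p$. Since $Y_{i-1,t}$ lies in the support of $P_t$ almost surely, the step is the true transition under $\mathbb P_g$.

If $g\ne h(i)$, then $q\equiv\pi_i$. By (16), $Y_i^n$ is i.i.d. $\pi_i$ and independent of $\mathsf M_i$, exactly as under $\mathbb P_g$.

*Memoryless step.* Inequality (17) holds for both $h$ with $Q_i$ in place of $V_{P_t}$. Given $Y_{i-1}^n$, its summands are independent and have bounded variances. Chebyshev's inequality gives (8) and the statement about types. ∎

## Appendix C: Proof of Lemma 2

Fix a class of trajectories ending at $k$, possibly the central class. Let $\mathcal C\subset\mathbb R^2$ be the set of points that dominate the cost pair $(e^0,e^1)$ of some trajectory in this class.

The set $\mathcal C$ is convex. To mix two trajectories, average their maps $q$ (or their pmfs $\nu_0$), and average their pair laws $\nu_{i-1}\times Q_i$. The averaged laws have consistent marginals, so they define a trajectory. Its costs are at most the averaged costs, since $\delta_j^h(p,\cdot)$ is convex and $D(Q_i\|W_i^h|\nu_{i-1})$ is convex in the pair law.

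By (9), $\mathcal C$ is disjoint from the open quadrant $\{x_0<E_k,\ x_1<\theta_k\}$. A separating line has a nonnegative normal, which we scale to $(1-s,s)$. Every trajectory in the class therefore satisfies
$$(1-s)e^0+s\,e^1\ge(1-s)E_k+s\theta_k .$$

Choose $Q_i=Q_i^*$ as in (12). For the central class, choose $\nu_0$ to attain (13), which gives (2a).

For class $(g,j,k)$, let $q(p)$ be the minimizer in (1). It is unique by strict convexity, and hence continuous in $p$. Since $\delta_i^g(p,pW_i^g)=0$, the weighted cost equals the right side of (2b) for $g=0$ and of (2c) for $g=1$. ∎
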